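# Fast Subspace Tracking With Clipped-Residual Regret Logarithmic in the Signal Power

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the tracking of a rank-$L$ subspace from $T$ vectors of length $N$ that are fixed in advance but otherwise arbitrary. A tracker is charged the squared distance of each new vector from its current estimate, clipped at a chosen level that serves as the unit of power. It is compared with the unclipped residual of the best subspace in hindsight. We give a randomized tracker that keeps its basis in factored form, using $O(NL)$ memory and $O(NL+L^3)$ operations per sample. In exact complex arithmetic its expected regret is $O(L\sqrt{T\log(eN/L)}+L\log(1+K))$, where $K$ is the average data power, which need not be known. In real arithmetic the first term gains a factor $\sqrt{\log(eT)}$. Earlier regret bounds at this memory size grow polynomially with the power, and we show that the Data Projection Method cannot avoid such growth with any causal choice of nonnegative step sizes. For $N\ge2L$ and $T\ge L$, every tracker has worst-case regret $\Omega(\sqrt{LT}+\min\{T,L\log K\})$ on data of power at most $K\ge1$. The dependence on the power is therefore optimal, while a gap remains in the dependence on the dimensions.**

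***Index Terms*—Data projection method, eigenvalue spread, fast adaptive algorithms, online principal component analysis, subspace tracking.**

## I. Introduction

Fast subspace trackers come in two families. Gradient schemes make one small correction per sample, so a strong source slows down their response to a weak one. Covariance-based schemes give each direction its own gain, but they discard part of the data at every step and can be misled by what they lose. In this paper we let a scheme of the second kind pass everything it discards to a scheme of the first kind. The combination has a guarantee for every data sequence fixed in advance, and the strength of the sources enters that guarantee only through an additive logarithm.

### A. Problem Definition

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, let $^*$ denote conjugate transposition, and let the rank $1\le L<N$ be given. The vectors $\mathbf y_1,\dots,\mathbf y_T\in\mathbb F^N$ arrive one at a time. They are arbitrary, except that they may not depend on the random choices of the tracker. Before seeing $\mathbf y_n$, the tracker commits to a subspace with an $N\times L$ orthonormal basis $\mathbf U_{n-1}$. Its residual is

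$$\ell_n=\|\mathbf y_n-\mathbf U_{n-1}\mathbf U_{n-1}^*\mathbf y_n\|^2. \tag{1}$$

Let $\mathbf R=\sum_{n=1}^T\mathbf y_n\mathbf y_n^*$, with eigenvalues $\lambda_1(\mathbf R)\ge\dots\ge\lambda_N(\mathbf R)$. A singular value decomposition of the whole record gives the best fixed subspace, whose total residual is $\sum_{i>L}\lambda_i(\mathbf R)$. We define the *regret* and the *average power* by

$$\mathcal R_T=\sum_{n=1}^T\min\{\ell_n,1\}-\sum_{i>L}\lambda_i(\mathbf R),\qquad K=\frac1T\sum_{n=1}^T\|\mathbf y_n\|^2. \tag{2}$$

Any other clipping level is obtained by rescaling the data. Without clipping, the regret would have to be linear in the power, because the first sample may point in a random direction. Our question is the following.

> Can a tracker with $O(NL)$ memory have regret of order $\sqrt T$, with a coefficient that stays bounded as the signal power grows?

To interpret it, consider the model $\mathbf y_n=\mathbf x_n+\mathbf w_n$, where the $\mathbf x_n$ lie in an $L$-dimensional subspace and the noise has average power $\nu<1$. The average clipped residual, and hence also the fraction of clipped samples, is then at most $\nu+\mathcal R_T/T$. Thus $\mathcal R_T/T$ bounds the distance from the noise floor, and $K$ measures the dynamic range of the data.

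### B. Literature Review

The Data Projection Method (DPM) [2] and Oja's rule [3] are the basic gradient schemes. Doukopoulos and Moustakides [1] reduced the cost of DPM to $O(NL)$ with a Householder reflector, and analyzed it for stationary data and small step sizes. Their benchmark is Karasalo's $O(NL^2+L^3)$ algorithm [4], which truncates a low-rank covariance estimate after each update. PAST [5] and FAPI [6] are fast members of the covariance-based family.

Guarantees for arbitrary data come from online principal component analysis. Warmuth and Kuzmin [7] and Nie, Kotłowski and Warmuth [8] obtained optimal regret with $N\times N$ matrices, and [9] treats changing subspaces. Garber [10] asked whether a gradient scheme with linear memory can have sublinear regret. A fixed step size cannot [11]. The closest work to ours is the recent paper [12], which proves nearly optimal regret for Oja's rule with one randomly drawn step size, including for higher ranks and general gain matrices.

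All these bounds scale with a bound on the norm of the data. If $\|\mathbf y_n\|^2\le K$, even the small-loss bound of [7], [8] is of order $\sqrt{KL\nu T}+KL$ in the model above. It is informative at the noise level only after more than $KL$ samples. Sketching methods [14], [19] do measure error relative to the residual. However, they approximate data already seen, and the number of directions they keep grows with the required accuracy. We know of no earlier tracker with $O(NL)$ memory that answers our question.

We use several existing ideas. Randomizing the step size to obtain low regret is due to [12]. Lemma 1 is a form of the multivariate Golden–Thompson inequality of Sutter, Berta and Tomamichel [13]. Shrinking the eigenvalues of a sketch comes from Frequent Directions [14], and the telescoping of log-determinants comes from online least squares [15]. Our contribution is the coupling of the two recursions in Table I, the inequality in Lemma 2 that controls it, and the resulting bounds.

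## II. Data Projection With a Random Step Size

In signal subspace mode, DPM is the recursion

$$\mathbf U_n=\operatorname{orthnorm}\{(\mathbf I+\mu_n\mathbf y_n\mathbf y_n^*)\mathbf U_{n-1}\}, \tag{3}$$

where "orthnorm" returns any orthonormal basis of the column space.

Randomness is necessary. Given a deterministic tracker over $\mathbb F$, fix a space of dimension $L+1$ and choose each $\mathbf y_n$ as a unit vector in it orthogonal to $\mathbf U_{n-1}$. This sequence can be computed in advance and gives $\mathcal R_T\ge T-T/(L+1)$. The argument applies, in particular, to [4]–[6] with any fixed initialization.

### A. A Volume Inequality

Fix $0<\rho\le1$. We draw a step size $\zeta$ once, according to the field:

$$\mathbb F=\mathbb C:\quad \zeta=\rho\Big(1+\frac{\mathrm i}{\pi}\log\frac{1-t}{1+t}\Big),\quad t\text{ uniform on }(-1,1), \tag{4}$$

$$\mathbb F=\mathbb R:\quad \zeta=\frac{\rho}{\sqrt{1-t^2}},\quad t=\cos\varphi,\quad \varphi\text{ uniform on }(0,\pi). \tag{5}$$

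Throughout, we write

$$\gamma=\operatorname{Re}\zeta,\qquad d=L\big(3+\log(N/L)\big).$$

*Lemma 1:* Let $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_m$ be fixed nonnegative definite matrices over $\mathbb F$ with sum $\mathbf R$, and put

$$\boldsymbol\Pi(\zeta)=e^{-\zeta\boldsymbol\Delta_m/2}\cdots e^{-\zeta\boldsymbol\Delta_1/2}.$$

Let $\mathbf X_0$ be an orthonormal basis of a uniformly distributed $(N-L)$-dimensional subspace, independent of $\zeta$. Then

$$\mathbb E\Big[-\frac1\gamma\log\det\big(\mathbf X_0^*\boldsymbol\Pi(\zeta)^*\boldsymbol\Pi(\zeta)\mathbf X_0\big)\Big]\le\sum_{i>L}\lambda_i(\mathbf R)+\frac d\rho. \tag{6}$$

*Proof:* See Appendix I. ∎

*Remark 1:* The lemma places no bound on the $\boldsymbol\Delta_j$. The power of the data matters only when the loss of volume in (6) is converted into residuals. For (3), that conversion is accurate when $\mu_n\|\mathbf y_n\|^2$ is small.

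### B. The Effect of a Strong Source

This difficulty cannot be removed by normalizing, randomizing or adapting the step size.

*Theorem 1:* Let $N=3$, $L=2$ and $K\ge1$. Start (3) from a uniformly distributed subspace, and let $\mu_n\ge0$ be any function of $\mathbf U_0$, $\mathbf y_1,\dots,\mathbf y_n$ and private randomness. There is a sequence lying exactly in a plane, with $\|\mathbf y_n\|^2=K$, for which

$$\mathbb E[\mathcal R_T]\ge\tfrac1{64}\min\{T,K/16\}.$$

If complex step sizes with $|1+\mu_nK|\ge1$ are allowed, the same holds with $\sqrt K/8$ in place of $K/16$.

*Proof:* See Appendix I. ∎

## III. The Buffered Data Projection Method

### A. The Algorithm

We place a buffer $\mathbf S_n$, a nonnegative definite matrix of rank at most $L$, in front of the gradient recursion. Each sample is first added to the buffer. Every eigen-direction then leaks up to two units of energy, and the $(L+1)$st direction is emptied. The released energy $\boldsymbol\Delta_n$ drives an exponential form of (3).

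**TABLE I. The Buffered Data Projection Method (BDPM)**

| Step | Operation |
|---|---|
| Start | Draw $\zeta$ from (4) or (5). Independently, draw an orthonormal basis $\mathbf Z_0$ of a uniformly distributed $L$-dimensional subspace. Set $\mathbf S_0=\mathbf 0$ and $\mathbf U_0=\mathbf Z_0$. |
| 1 | Diagonalize $\mathbf S_{n-1}+\mathbf y_n\mathbf y_n^*=\sum_{j=1}^{L+1}\sigma_j\mathbf e_j\mathbf e_j^*$, with $\sigma_1\ge\dots\ge\sigma_{L+1}\ge0$ and orthonormal $\mathbf e_j$. |
| 2 | $\mathbf S_n=\sum_{j=1}^{L}(\sigma_j-2)_+\mathbf e_j\mathbf e_j^*$ |
| 3 | $\boldsymbol\Delta_n=\mathbf S_{n-1}+\mathbf y_n\mathbf y_n^*-\mathbf S_n$ |
| 4 | $\mathbf Z_n=\operatorname{orthnorm}\{e^{\zeta\boldsymbol\Delta_n/2}\mathbf Z_{n-1}\}$ |
| 5 | $\mathbf U_n=\operatorname{orthnorm}\{(\mathbf I+\gamma\mathbf S_n)\mathbf Z_n\}$ |

Here $(x)_+=\max\{x,0\}$. Weak components pass through the buffer quickly. Strong components accumulate in it and act on the estimate through Step 5.

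Two properties will allow us to apply Lemma 1. The buffer does not depend on $\zeta$ or $\mathbf Z_0$, and no energy is lost:

$$\boldsymbol\Delta_1+\dots+\boldsymbol\Delta_T+\mathbf S_T=\mathbf R. \tag{7}$$

*Remark 2:* By [1, Lemma 2], averaging the covariance over a fixed window does not change DPM to first order in the step size. The buffer acts outside that regime, since $\gamma\mathbf S_n$ may be very large.

### B. Fast Implementation

As in [1], we count an eigendecomposition of size $O(L)$ as $O(L^3)$ operations. If $N\le2L$, Table I already costs $O(L^3)$.

Otherwise we use a factored representation, in the manner of [16]. We keep an $N\times2L$ orthonormal frame $\mathbf F$ whose span contains the columns of $\mathbf S_{n-1}$ and $\mathbf Z_{n-1}$, and we store both matrices by their coordinates in $\mathbf F$. If $\mathbf y_n$ lies outside this span, one Gram–Schmidt step appends a column to $\mathbf F$ at cost $O(NL)$. Steps 1–5 stay inside the enlarged span and cost $O(L^3)$ in coordinates.

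If a column was appended, we then choose a unit coordinate vector orthogonal to the columns of $\mathbf S_n$ and $\mathbf Z_n$. One exists because these columns span at most $2L$ dimensions. A Householder reflector maps it to the last coordinate axis. We apply the reflector to the frame, at cost $O(NL)$, and to the stored coordinates, and we delete the last column of the frame.

The estimate $\mathbf U_n$ is thus the product of $\mathbf F$ and a $2L\times L$ orthonormal matrix. Projecting a vector onto it, or onto its complement, costs $O(NL)$. After an $O(NL^2)$ initialization, BDPM needs $O(NL)$ memory and $O(NL+L^3)$ operations per sample. It belongs to the low complexity class of [1] whenever $L^2=O(N)$.

### C. Regret Analysis

The central step is an inequality that holds for every individual run.

*Lemma 2:* Run Table I with any $\zeta$ such that $\gamma>0$ and any orthonormal $\mathbf Z_0$. Let $\mathbf X_0$ be an orthonormal basis of the orthogonal complement of $\mathbf Z_0$. Form $\boldsymbol\Pi$ from $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_T$ and $\boldsymbol\Delta_{T+1}=\mathbf S_T$. Then

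$$\begin{aligned}\sum_{n=1}^T\min\{\ell_n,1\}\le{}&-\frac1\gamma\log\det\big(\mathbf X_0^*\boldsymbol\Pi(\bar\zeta)^*\boldsymbol\Pi(\bar\zeta)\mathbf X_0\big)\\&+\gamma T\min\{K,2L+2\}+L\log\Big(1+\frac{\gamma KT}{L}\Big).\end{aligned} \tag{8}$$

*Proof:* See Appendix II. ∎

The proof measures volume in the metric $(\mathbf I+\gamma\mathbf S_n)^{-1}$. In this metric a strong source looks weak, but a residual is undercounted whenever the estimate misses a buffered direction. In exactly that situation the leak removes additional volume, and this pays for the undercount. Combining the two lemmas gives our main result.

*Theorem 2:* Let $\mathbf y_1,\dots,\mathbf y_T\in\mathbb F^N$ be any sequence fixed in advance, and let $0<\rho\le1$. In exact arithmetic, BDPM satisfies

$$\mathbb E[\mathcal R_T]\le\frac d\rho+\kappa\rho T\min\{K,2L+2\}+L\log\Big(1+\frac{KT}{L}\Big), \tag{9}$$

where $\kappa=1$ for $\mathbb F=\mathbb C$ and $\kappa=\log(e/\rho)$ for $\mathbb F=\mathbb R$.

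In particular, put $\Lambda_T=1$ for $\mathbb F=\mathbb C$ and $\Lambda_T=\log(eT)$ for $\mathbb F=\mathbb R$. Let $\bar K>0$ satisfy $\min\{K,2L+2\}\le\bar K\le2L+2$, and take $\rho=\min\{1,\sqrt{d/(\bar KT\Lambda_T)}\}$. Then

$$\mathbb E[\mathcal R_T]\le3\sqrt{d\bar KT\Lambda_T}+L\log\Big(1+\frac{KT}{L}\Big). \tag{10}$$

*Proof:* See Appendix II. ∎

The choice $\bar K=2L+2$ needs no knowledge of the data. Since the last term of (10) is at most $L\log(1+K)+\sqrt{LT}$, this choice gives

$$\mathbb E[\mathcal R_T]=O\Big(L\sqrt{T\Lambda_T\log(eN/L)}+L\log(1+K)\Big). \tag{11}$$

In the setting of Theorem 1 with $K=T$, DPM with nonnegative step sizes has linear regret, while BDPM has regret $O(\sqrt{T\Lambda_T})$. For fixed $N$ and $L$, BDPM keeps this rate even when $K=e^{\sqrt T}$.

At the other extreme, suppose that $\|\mathbf y_n\|\le1$. Clipping is then inactive, and $\bar K=1$ gives the ordinary regret bound $O(\sqrt{LT\Lambda_T\log(eN/L)})$. Theorem 2 therefore also contains a nearly optimal linear-memory guarantee for bounded vector data.

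### D. Changing Subspaces

Clipped residuals lie in $[0,1]$ whatever the power, so standard restarting and combining devices add no polynomial dependence on $K$. Below, every run of BDPM is tuned to its own length with $\bar K=2L+2$.

*Corollary 1:* Under the assumptions of Theorem 2, the following hold.

(a) Let $W\ge L$ divide $T$, and restart BDPM with independent draws every $W$ samples. The amortized cost remains $O(NL+L^3)$. Let $J$ be the total residual obtained by using the best subspace separately in each block. With probability at least $1-\delta$,

$$\frac1T\sum_{n=1}^T\min\{\ell_n,1\}\le\frac JT+3\sqrt{\frac{(2L+2)d\Lambda_W}{W}}+\frac LW\log\Big(1+\frac{KW}{L}\Big)+\sqrt{\frac{W\log(1/\delta)}{2T}}.$$

(b) Let $T=2^p\ge2$. There is a randomized combination of $p+1$ simultaneous runs with the following property. For every $m$ and every sequence of $L$-dimensional subspaces $V_n$ with at most $m-1$ changes,

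$$\mathbb E\sum_{n=1}^T\min\{\ell_n,1\}\le\sum_{n=1}^T\operatorname{dist}^2(\mathbf y_n,V_n)+O\Big(\sqrt{LdmT\Lambda_T}+mpL\log\Big(1+\frac{KT}{L}\Big)\Big).$$

*Proof:* See Appendix III. ∎

## IV. Comparison With the Best Possible Tracker

We now compare BDPM with trackers of unlimited memory and computing power.

*Theorem 3:* There is an absolute constant $c>0$ with the following property. Let $N\ge2L$, $T\ge L$ and $K\ge1$. For every randomized tracker there is a fixed sequence with $\|\mathbf y_n\|^2\le K$, all within distance one of a single $L$-dimensional subspace, such that

$$\mathbb E[\mathcal R_T]\ge c\Big(\sqrt{LT}+\min\{T,L\log K\}\Big). \tag{12}$$

*Proof:* See Appendix III. ∎

Hence the term $L\log(1+K)$ in (11) has the correct order. For $\mathbb F=\mathbb C$ and fixed $N\ge2L$, Theorems 2 and 3, together with the trivial bound $\mathcal R_T\le T$, show that the minimax regret is

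$$\Theta\big(\min\{T,\sqrt T+\log K\}\big),$$

and that BDPM attains it.

The result has the following limitations.

- The coefficients of $\sqrt T$ in the upper and lower bounds differ by a factor of up to order $\sqrt{L\Lambda_T\log(eN/L)}$. We have not closed this gap.
- The cost is governed by the rank of the signal subspace. The noise subspace is available as its complement, but we have no analogue of the sign change in [1], whose cost is governed by the rank of the noise subspace.
- Rounding errors are not analyzed, and data generated in feedback with the tracker are not covered.

## V. Conclusion

We have combined a truncated covariance recursion with a randomized data projection recursion, feeding the second with the energy released by the first. Neither a deterministic covariance scheme nor the gradient recursion of Theorem 1 can keep the clipped-residual regret small for all data and all dynamic ranges. For data fixed in advance, their combination has sublinear expected regret with $O(NL)$ memory and $O(NL+L^3)$ operations per sample. The signal power contributes only an additive term of order $L\log K$, and for $N\ge2L$ and long enough records no tracker can avoid such a term.

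## Appendix I: Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1:* On the half-plane $\operatorname{Re}s>0$, define

$$z(s)=\frac\rho\pi\int_{-1}^1\frac{\mathrm du}{s-\mathrm iu}\quad(\mathbb F=\mathbb C),\qquad z(s)=\frac{\rho}{\sqrt{1+s^2}}\quad(\mathbb F=\mathbb R),$$

with the principal square root. Each function is analytic, has positive real part, and is real for real $s$. It extends continuously to $s=\mathrm it$, $|t|<1$, where it equals the value of $\zeta$ in (4) or (5).

As $s\to+\infty$, we have $sz(s)\to c_0$, where $c_0=2\rho/\pi$ in the complex case and $c_0=\rho$ in the real case. In both cases the density of $t$ is $\operatorname{Re}z(\mathrm it)/(\pi c_0)$.

Let

$$f(s)=2\log\big\|\textstyle\bigwedge^{N-L}\boldsymbol\Pi(z(s))\big\|.$$

The operator norm of this exterior power is the product of the $N-L$ largest singular values of $\boldsymbol\Pi(z(s))$. As the logarithm of the norm of an analytic matrix function, $f$ is subharmonic. It is nonpositive because every factor of $\boldsymbol\Pi$ is a contraction. Apply the Poisson inequality, bounding the boundary values outside $(-\mathrm i,\mathrm i)$ by zero. For real $s>0$ this gives

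$$sf(s)\le\frac1\pi\int_{-1}^1\frac{s^2}{s^2+t^2}f(\mathrm it)\,\mathrm dt. \tag{13}$$

For small real $z$ we have $\boldsymbol\Pi(z)=\mathbf I-z\mathbf R/2+O(z^2)$. Hence the left side of (13) tends to $-c_0\sum_{i>L}\lambda_i(\mathbf R)$ as $s\to\infty$. By monotone convergence, the right side tends to $c_0\mathbb E[f(\mathrm it)/\gamma]$. Therefore

$$\mathbb E[-f(\mathrm it)/\gamma]\le\sum_{i>L}\lambda_i(\mathbf R). \tag{14}$$

Now fix $t$, and let $\mathbf X_\star$ hold the $N-L$ leading right singular vectors of $\boldsymbol\Pi(\zeta)$. Dropping the other singular values gives

$$\log\det(\mathbf X_0^*\boldsymbol\Pi^*\boldsymbol\Pi\mathbf X_0)\ge f(\mathrm it)+\log|\det(\mathbf X_\star^*\mathbf X_0)|^2. \tag{15}$$

The modulus of the last determinant is unchanged when both subspaces are replaced by their complements. Its square is therefore distributed as $\det(\mathbf A_1^*\mathbf A_1)/\det(\mathbf A^*\mathbf A)$, where $\mathbf A$ is a standard $N\times L$ Gaussian matrix over $\mathbb F$ and $\mathbf A_1$ is its top $L\times L$ block.

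The inequalities of Hadamard and Jensen give $\mathbb E\log\det(\mathbf A^*\mathbf A)\le L\log N$. By Gram–Schmidt, $\det(\mathbf A_1^*\mathbf A_1)$ is distributed as a product of squared norms of Gaussian vectors of lengths $j=1,\dots,L$. Each factor has expected logarithm at least $\log j-2/j$, by the digamma bound $\psi(x)\ge\log x-1/x$. The last term of (15) thus has expectation at least

$$\log L!-2L-L\log N\ge-d.$$

Finally, $\mathbb E[1/\gamma]\le1/\rho$ for both laws, so (14) and (15) imply (6). ∎

*Proof of Theorem 1:* Take orthonormal vectors $\mathbf a,\mathbf b$ and independent uniform signs $\epsilon_n$. Let $\mathbf y_n=\sqrt{K-1}\,\mathbf a+\epsilon_n\mathbf b$. The best subspace has zero residual.

Let $\mathbf q_0$ be a unit normal to $\mathbf U_0$. A normal to $\mathbf U_n$ is

$$\mathbf q_n=(\mathbf I+\bar\mu_n\mathbf y_n\mathbf y_n^*)^{-1}\mathbf q_{n-1}=\mathbf q_{n-1}-(1-z_n)c_n\frac{\mathbf y_n}{\sqrt K},$$

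where $z_n=(1+\bar\mu_nK)^{-1}$ and $c_n=\mathbf y_n^*\mathbf q_{n-1}/\sqrt K$. Since

$$\|\mathbf q_n\|^2=\|\mathbf q_{n-1}\|^2-(1-|z_n|^2)|c_n|^2,$$

we have $\|\mathbf q_n\|\le1$. The coordinate $\mathbf b^*\mathbf q_n$ moves by $|1-z_n||c_n|/\sqrt K$ at step $n$, and hence by at most $2n/\sqrt K$ in $n$ steps.

If all $\mu_n\ge0$, then $(1-z_n)^2\le1-z_n^2$, so $\sum_n(1-z_n)^2|c_n|^2\le1$. By Cauchy–Schwarz, the movement in $n$ steps is then at most $\sqrt{n/K}$.

With probability at least $1/2$ we have $|\mathbf b^*\mathbf q_0|\ge1/2$. On this event, $|\mathbf b^*\mathbf q_{n-1}|\ge1/4$ as long as $n-1\le K/16$ for nonnegative steps, or $n-1\le\sqrt K/8$ for complex steps. For at least one of the two values of $\epsilon_n$,

$$\ell_n\ge|\mathbf q_{n-1}^*\mathbf y_n|^2\ge|\mathbf b^*\mathbf q_{n-1}|^2\ge1/16.$$

Each such step contributes at least $1/64$ in expectation. Some fixed sequence of signs attains the resulting average. ∎

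## Appendix II: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2:* Define

$$\mathbf X_n=e^{-\bar\zeta\boldsymbol\Delta_n/2}\mathbf X_{n-1},\qquad \mathbf G_n=(\mathbf I+\gamma\mathbf S_n)^{-1},\qquad \tilde{\mathbf G}_n=(\mathbf I+\gamma\mathbf S_{n-1}+\gamma\mathbf y_n\mathbf y_n^*)^{-1}.$$

By induction, $\mathbf X_n^*\mathbf Z_n=\mathbf 0$. It follows from Step 5 that $\mathbf G_n\mathbf X_n$ spans the orthogonal complement of $\mathbf U_n$. We follow the two log-volumes

$$\Phi_n=\log\det(\mathbf X_n^*\mathbf G_n\mathbf X_n),\qquad\Psi_n=\log\det(\mathbf X_{n-1}^*\tilde{\mathbf G}_n\mathbf X_{n-1}).$$

Let $\mathbf P_n$ be the orthogonal projector onto the span of $\mathbf G_n^{1/2}\mathbf X_n$, which has rank $N-L$. Put

$$\xi_n=\operatorname{tr}\{\mathbf P_n(\mathbf I-\mathbf G_n)\},\qquad a_n=\gamma\mathbf y_n^*\mathbf G_{n-1}\mathbf y_n,\qquad D_n=\log\det(\mathbf I+\gamma\mathbf S_n).$$

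These three quantities are nonnegative, and $\Phi_0=\xi_0=D_0=0$. Finally, let $h(\tau)=\gamma\tau/(1+\gamma\tau)$. With the eigenvalues $\sigma_j$ of step $n$, write $h_j=h((\sigma_j-2)_+)$ and $b_n=h_{L+1}$.

*1) Storing a sample.* We claim that

$$\min\{\ell_n,1\}\le\frac{\Phi_{n-1}-\Psi_n}{\gamma}+\xi_{n-1}+\frac{a_n}{1+a_n}. \tag{16}$$

Neither $\Phi_{n-1}-\Psi_n$ nor $\mathbf P_{n-1}$ changes when $\mathbf X_{n-1}$ is multiplied on the right by an invertible matrix. We may therefore compute them with $\mathbf X_{n-1}=\mathbf G_{n-1}^{-1}\mathbf Q$, where $\mathbf Q$ is an orthonormal basis of the complement of $\mathbf U_{n-1}$. Set

$$\mathbf B=\mathbf Q^*\mathbf G_{n-1}^{-1}\mathbf Q\succeq\mathbf I,\qquad\mathbf q=\mathbf Q^*\mathbf y_n,$$

so that $\|\mathbf q\|^2=\ell_n$ and $\mathbf X_{n-1}^*\mathbf G_{n-1}\mathbf X_{n-1}=\mathbf B$. The matrix inversion lemma gives

$$\mathbf X_{n-1}^*\tilde{\mathbf G}_n\mathbf X_{n-1}=\mathbf B-\frac{\gamma\,\mathbf q\mathbf q^*}{1+a_n}.$$

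Consequently,

$$\Phi_{n-1}-\Psi_n=-\log\Big(1-\frac{\gamma\,\mathbf q^*\mathbf B^{-1}\mathbf q}{1+a_n}\Big)\ge\frac{\gamma\,\mathbf q^*\mathbf B^{-1}\mathbf q}{1+a_n}. \tag{17}$$

Moreover, $\mathbf P_{n-1}=\mathbf G_{n-1}^{-1/2}\mathbf Q\mathbf B^{-1}\mathbf Q^*\mathbf G_{n-1}^{-1/2}$, so $\xi_{n-1}=\operatorname{tr}\{\mathbf I-\mathbf B^{-1}\}$. Since $\mathbf I-\mathbf B^{-1}$ is nonnegative definite, this implies $\mathbf B^{-1}\succeq(1-\xi_{n-1})_+\mathbf I$.

Let $w=(1-\xi_{n-1})_+/(1+a_n)\in[0,1]$. By (17), $w\ell_n\le(\Phi_{n-1}-\Psi_n)/\gamma$. We also have $1-w\le\xi_{n-1}+a_n/(1+a_n)$. Since $\min\{\ell_n,1\}\le w\ell_n+1-w$, (16) follows.

*2) Releasing energy.* We claim that

$$\xi_n+b_n\le\frac{\Psi_n-\Phi_n}{\gamma}. \tag{18}$$

The matrices $\boldsymbol\Delta_n$, $\mathbf G_n$ and $\tilde{\mathbf G}_n$ commute. Substituting $\mathbf X_{n-1}=e^{\bar\zeta\boldsymbol\Delta_n/2}\mathbf X_n$ therefore gives

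$$\Psi_n=\log\det(\mathbf X_n^*\mathbf G_n^{1/2}e^{\mathbf H}\mathbf G_n^{1/2}\mathbf X_n),\qquad\mathbf H=\gamma\boldsymbol\Delta_n+\log\tilde{\mathbf G}_n-\log\mathbf G_n.$$

Let $\sigma_j'$ be the eigenvalue of $\mathbf S_n$ along $\mathbf e_j$. The derivative of $\gamma\tau-\log(1+\gamma\tau)$ is $\gamma h(\tau)$, so

$$\mathbf H=\sum_{j=1}^{L+1}\Big(\gamma\int_{\sigma_j'}^{\sigma_j}h(\tau)\,\mathrm d\tau\Big)\mathbf e_j\mathbf e_j^*\succeq2\gamma\sum_{j=1}^{L+1}h_j\mathbf e_j\mathbf e_j^*. \tag{19}$$

Indeed, if $\sigma_j>2$, the range of integration contains $[\sigma_j-2,\sigma_j]$ and $h$ is increasing. If $\sigma_j\le2$, then $h_j=0$.

Choose an orthonormal basis $\mathbf V$ of the range of $\mathbf P_n$ for which $\mathbf V^*e^{\mathbf H}\mathbf V$ is diagonal. Jensen's inequality, applied to each column $\mathbf v_k$, yields

$$\Psi_n-\Phi_n=\sum_k\log(\mathbf v_k^*e^{\mathbf H}\mathbf v_k)\ge\operatorname{tr}\{\mathbf P_n\mathbf H\}\ge2\gamma\sum_{j=1}^{L+1}h_jp_j, \tag{20}$$

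where $p_j=\mathbf e_j^*\mathbf P_n\mathbf e_j$.

We bound the last sum from below in two ways. Since $\mathbf I-\mathbf G_n=\sum_{j\le L}h_j\mathbf e_j\mathbf e_j^*$, it is at least $\xi_n$. Since the projector $\mathbf I-\mathbf P_n$ has trace $L$, we have $\sum_{j\le L+1}p_j\ge1$, so the sum is also at least $h_{L+1}=b_n$. Adding the two bounds proves (18).

*3) Accounting for large samples.* Put $r_n=\sum_{j\le L+1}\min\{\sigma_j,2\}$. We claim that

$$\frac{a_n}{1+a_n}\le b_n+D_n-D_{n-1}+\gamma r_n. \tag{21}$$

The determinant formula for a rank-one update gives

$$\log(1+a_n)=\sum_{j=1}^{L+1}\log(1+\gamma\sigma_j)-D_{n-1}.$$

Write this quantity as $u+v$, where $u=\log(1+\gamma(\sigma_{L+1}-2)_+)$.

The matrix $\mathbf S_{n-1}$ has rank at most $L$, and adding $\mathbf y_n\mathbf y_n^*$ does not decrease its ordered eigenvalues. Thus $\sum_{j\le L}\log(1+\gamma\sigma_j)\ge D_{n-1}$, which shows that $v\ge0$. On the other hand,

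$$\log(1+\gamma\sigma)-\log(1+\gamma(\sigma-2)_+)\le\gamma\min\{\sigma,2\}$$

for every $\sigma\ge0$, which shows that $v\le D_n-D_{n-1}+\gamma r_n$. Now (21) follows from

$$\frac{a_n}{1+a_n}=1-e^{-u-v}\le(1-e^{-u})+v=b_n+v.$$

*4) Summation.* Insert (21) into (16) and sum over $n$. Because $\xi_0=0$ and $\xi_T\ge0$, all the terms $\xi_{n-1}$ and $b_n$ are covered by (18). The log-volumes telescope, and we obtain

$$\sum_{n=1}^T\min\{\ell_n,1\}\le-\frac{\Phi_T}{\gamma}+\gamma\sum_{n=1}^Tr_n+D_T. \tag{22}$$

We have both $r_n\le2L+2$ and $r_n\le\operatorname{tr}\boldsymbol\Delta_n$. By (7), it follows that $\sum_nr_n\le T\min\{K,2L+2\}$.

Since $\mathbf S_T$ has rank at most $L$ and trace at most $KT$, concavity gives $D_T\le L\log(1+\gamma KT/L)$.

Finally, $\mathbf G_T\succeq e^{-\gamma\mathbf S_T}$, so

$$\Phi_T\ge\log\det(\mathbf X_T^*e^{-\gamma\mathbf S_T}\mathbf X_T)=\log\det\big(\mathbf X_0^*\boldsymbol\Pi(\bar\zeta)^*\boldsymbol\Pi(\bar\zeta)\mathbf X_0\big).$$

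Substituting these three bounds into (22) proves (8). ∎

*Proof of Theorem 2:* Let $Y$ denote the first term on the right side of (8), and let $A=T\min\{K,2L+2\}$. We have $Y\ge0$, because $\boldsymbol\Pi(\bar\zeta)$ is a contraction. We also have the trivial bound

$$\sum_{n=1}^T\min\{\ell_n,1\}\le T\min\{K,1\}\le A.$$

Using (8) when $\gamma\le1$ and the trivial bound when $\gamma>1$, we get

$$\sum_{n=1}^T\min\{\ell_n,1\}\le Y+A\min\{\gamma,1\}+L\log(1+KT/L).$$

The matrices $\boldsymbol\Delta_1,\dots,\boldsymbol\Delta_{T+1}$ depend only on the data, provided that ties in Step 1 are resolved by a rule that depends only on the data. (In the factored implementation, this is ensured by diagonalizing in the basis formed by the previous eigenvectors of the buffer and the new sample.) They sum to $\mathbf R$ by (7), and $\bar\zeta$ has the same law as $\zeta$. Lemma 1 therefore gives

$$\mathbb E[Y]\le\sum_{i>L}\lambda_i(\mathbf R)+d/\rho.$$

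Under (4), $\gamma=\rho$. Under (5), the inequality $\sin\varphi\ge2\varphi/\pi$ on $(0,\pi/2)$ gives

$$\mathbb E\min\{\gamma,1\}\le\int_0^1\min\{\rho/u,1\}\,\mathrm du=\rho\log(e/\rho).$$

This proves (9).

For (10), suppose first that $\bar KT\Lambda_T\le d$. Then the trivial bound gives $\mathcal R_T\le\bar KT\le\sqrt{d\bar KT}$. Otherwise $\rho=\sqrt{d/(\bar KT\Lambda_T)}$. Since $\bar K/d\le4/3$ and $\Lambda_T\le T$, we have $\kappa\le2\Lambda_T$, and (10) follows from (9). ∎

## Appendix III: Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1:* For (a), apply (10) to each block and combine the logarithmic terms by concavity. The clipped residuals of the blocks are $T/W$ independent variables in $[0,W]$, so Hoeffding's inequality gives the last term. Each $O(NL^2)$ initialization is shared by at least $L$ samples.

For (b) we use a dyadic tree, as in [17]. We need the following fact [18, Theorem 2.2]. Given two loss sequences in $[0,1]$ of known length $W$, exponential weighting chooses randomly between them with expected total loss at most the smaller total plus $\sqrt{(W\log2)/2}$.

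Attach a run of BDPM to every dyadic block of $\{1,\dots,T\}$. All runs may share one $\mathbf Z_0$, and $p+1$ of them are active at any time. On a block of length one, follow its run. On a longer block, use exponential weighting to choose between its own run and the concatenation of the predictors already defined on its two halves.

Given $\{V_n\}$, descend from the root, splitting a block exactly when $V_n$ changes inside it. At most $\min\{2m,T2^{-j}\}$ blocks of length $2^j$ are visited, and at most $1+(m-1)p$ visited blocks remain unsplit. Each visited block costs at most $2^{j/2}$ for the weighting. Each unsplit block costs, in addition, the bound (10). The claim follows from

$$\sum_{j=0}^p\min\{2m,T2^{-j}\}\,2^{j/2}=O(\sqrt{mT}).\qquad∎$$

*Proof of Theorem 3:* It suffices to prove each of the two terms separately.

By [8, Theorem 3], for $T\ge L$ and $L\le N/2$, every online algorithm has worst-case expected regret $\Omega(\sqrt{LT})$ on sequences of coordinate unit vectors. Clipping is inactive on such data. Only the diagonal of the projector enters the residual, so the bound holds over either field. It also covers the second term of (12) when $K<320$.

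Let $K\ge320$ and $M=\lfloor\log_{64}(K/5)\rfloor\ge1$. Choose $L$ mutually orthogonal planes with orthonormal bases $\mathbf a_q,\mathbf b_q$. For independent uniform signs $\epsilon_{q,i}$, put

$$\theta_{q,j}=\sum_{i=1}^j\epsilon_{q,i}8^{-i},\qquad0\le j\le M.$$

At each of the first $T_0=\min\{T,\lceil LM/4\rceil\}$ steps, choose a plane uniformly among those used fewer than $M$ times. On the $j$th use of plane $q$, emit

$$\mathbf y=2\cdot8^j(\mathbf a_q+\theta_{q,j}\mathbf b_q).$$

After step $T_0$, emit zeros. Every sample satisfies $\|\mathbf y\|^2\le5\cdot64^M\le K$. It lies within distance $2/7$ of the span of the $L$ vectors $\mathbf a_q+\theta_{q,M}\mathbf b_q$. The best total residual is therefore at most $4T_0/49<T_0/12$.

Condition on the past before one of these steps, and let $\mathbf C$ project onto the complement of the tracker's estimate. Put

$$\tau_q=\|\mathbf C\mathbf a_q\|^2+\|\mathbf C\mathbf b_q\|^2\le2.$$

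More than $3L/4$ planes are still available, and the estimate has dimension $L$. The average of $\tau_q$ over the available planes is thus at least $2-4/3=2/3$.

Given the chosen plane, the sample is $2\cdot8^j\mathbf u\pm2\mathbf b_q$ with a fresh sign, where $\mathbf u=\mathbf a_q+\theta_{q,j-1}\mathbf b_q$. Since $|\theta_{q,j-1}|\le1/7$, we have

$$\tau_q\le2(\|\mathbf C\mathbf u\|^2+\|\mathbf C\mathbf b_q\|^2).$$

By the parallelogram law, one of the two signs gives $\|\mathbf C\mathbf y\|^2\ge2\tau_q$, and hence a clipped residual of at least $\tau_q/2$. The expected clipped residual is therefore at least $1/6$ at each of the $T_0$ steps.

The expected regret is at least $T_0/12=\Omega(\min\{T,L\log K\})$, and some fixed sequence attains this average. ∎
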